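\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\allowdisplaybreaks

\begin{document}

\title{Distillable entanglement is NP-hard to approximate within any additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distillable entanglement of a bipartite state is the rate at which Bell pairs can be obtained from it by local operations and two-way classical communication. In practice it is replaced by efficiently computable upper bounds, above all the Rains relative entropy. In this work, we prove that, unless P${}={}$NP, no quantity computable in polynomial time from the density matrix stays within a bounded number of ebits of it on all states. For every constant $g$, it is NP-hard to distinguish two cases. In the first, the Rains bound is attained exactly, from one copy and with one-way communication. In the second, it exceeds by at least $g$ the rate of every probabilistic approximate protocol made of separable operations, even in the strong converse sense. In dimension $d$ and for fixed $\epsilon\in(0,1)$, no polynomial-time algorithm guarantees an additive error $(\log d)^{1-\epsilon}$ unless NP has quasi-polynomial-time algorithms. For states given by preparation circuits, reaching this accuracy is NEXP-hard. As an application, the two-way assisted quantum capacity is also NP-hard to approximate within any additive constant.
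\end{abstract}

\section{Introduction}

Two distant parties who share a noisy quantum state would like to know how many Bell pairs it is worth. The answer is the \emph{distillable entanglement} \cite{BDSW96}, the optimal rate of extraction by \emph{local operations and classical communication (LOCC)}. It lies below every entanglement monotone that obeys the usual asymptotic axioms \cite{HHH00}. Its definition involves arbitrarily many copies and rounds of communication, and no general method for evaluating it is known.

Much effort has therefore gone into computable substitutes, of which the \emph{Rains relative entropy} \cite{R01,AdMVW02} is the best known. Eisert and Wilde \cite{EW22} proved that it is a selective entanglement monotone and that it bounds probabilistic approximate distillation, and they proposed it as a smallest computable monotone. It can be lowered by regularization \cite{WD17,FFF25}. Lami \cite{L26} has shown that even the regularized bound is not always attained by operations that completely preserve the \emph{positivity of the partial transpose (PPT)}. Behind these developments lies a basic question: can any efficiently computable quantity come close to the distillable entanglement on all states?

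Existing hardness results do not answer it. Huang \cite{H14} proved that the entanglement cost, the relative entropy of entanglement and the squashed entanglement are NP-hard to compute to inverse polynomial precision. His argument uses the hardness of separability \cite{G03,G10} and the fact that these measures vanish only on separable states, and he notes that it does not apply to the distillable entanglement. The unassisted quantum capacity is QMA-hard to estimate \cite{BMZ26}, and a recent preprint shows it to be uncomputable \cite{Q26}. These two results concern a setting without feedback. A reduction for two-way distillation needs a converse that covers all interactive protocols on all numbers of copies and that still detects whether a formula is satisfiable.

In this work, we give such a converse and answer the question in the negative, assuming $\mathrm{P}\neq\mathrm{NP}$. For any fixed $g$, we turn a Boolean formula in polynomial time into a density matrix whose Rains relative entropy is a known integer $k$. If the formula is satisfiable, one copy yields exactly $k$ ebits by a one-way protocol. If it is not, even separable operations cannot exceed the rate $k-g$. Thus it is NP-hard to tell whether the Rains bound is tight or off by $g$ ebits. In dimension $d$, the gap grows to $(\log d)^{1-\epsilon}$ under quasi-polynomial-time reductions, which is close to the full range of the quantity. All of these statements concern additive error in the worst case.

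The states we construct are private states \cite{HHHO05}. Christandl and Ferrara \cite{CF17} related the distillable entanglement of such states to regularized, locally measured relative entropies, which are difficult to control on many copies (see also ref.~\cite{CFL20}). We bound the distillation fidelity directly. The decisive step is a multiplicative bound for repeated swap tests in which one input has an almost uniform diagonal. It builds on the use of the separability of the swap test by Harrow and Montanaro \cite{HM13}.

As applications, we show that the problem is NEXP-hard when the state is given by a circuit, and that the NP-hardness carries over to the two-way assisted quantum capacity of a channel.

\section{Preliminaries}

This section fixes notation and recalls the distillation rates and the Rains relative entropy. It then introduces the families of vectors from which our states are built, with two lemmas about them.

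\subsection{States, operations, and distillation rates}

All Hilbert spaces are finite dimensional and logarithms are binary. We write $\E_j$ for the uniform average over an index $j$. The norm $\|\cdot\|_p$ is the $\ell_p$ norm for vectors and the Schatten norm for operators, and $\|\cdot\|$ is the Euclidean norm. Let $\ket{\Phi^K}\coloneqq K^{-1/2}\sum_{i=1}^K\ket{ii}$, with projector $\Phi^K$.

A bipartite channel is \emph{separable} if it has Kraus operators of the form $a_t\otimes b_t$. Every LOCC channel is separable, however many rounds it uses. We set
\begin{equation*}
F_{\sep}(\rho,K)\coloneqq\max_{\Lambda\text{ separable}}\Tr[\Phi^K\Lambda(\rho)].
\end{equation*}

Following ref.~\cite{EW22}, a probabilistic approximate protocol with error $\varepsilon$ announces success with some probability $p$, and its output then has fidelity at least $1-\varepsilon$ with $\Phi^K$. Its yield is $p\log K$. Let $E^{\varepsilon}_{\sep}(\rho)$ be the supremum of the yield over protocols with product Kraus operators, each labeled as a success or a failure. The associated strong converse rate is
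\begin{equation*}
\widetilde{E}_{\sep}(\rho)\coloneqq\sup_{\varepsilon\in(0,1)}\limsup_{n\to\infty}\frac1n E^{\varepsilon}_{\sep}(\rho^{\otimes n}).
\end{equation*}

\begin{definition}[Distillation measure]
\label{def:measure}
A real function $E$ on bipartite states is a distillation measure if $E\leq\widetilde{E}_{\sep}$, and if $E(\rho)\geq k$ whenever a single copy of $\rho$ can be converted exactly into $\Phi^{2^k}$ by LOCC with communication from Alice to Bob only.
\end{definition}

The usual two-way distillable entanglement $E_D$ is a distillation measure. So are its one-way, zero-error and separable variants, the probabilistic approximate distillable entanglement of ref.~\cite{EW22}, and the strong converse versions of these rates.

\begin{lemma}[From fidelities to rates]
\label{lem:rates}
Let $u\geq0$. If $F_{\sep}(\rho^{\otimes n},K)\leq 2^{nu+1}/K$ for all $n,K\geq1$, then $\widetilde{E}_{\sep}(\rho)\leq u$.
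\end{lemma}

\begin{proof}
Ignoring the announcement of success gives a separable channel, so $p(1-\varepsilon)\leq2^{nu+1}/K$. Since $p\leq1$ and $p\log(1/p)\leq1$, we get $p\log K\leq nu+2-\log(1-\varepsilon)$.
\end{proof}

\subsection{The Rains relative entropy}

Let $T_B$ denote transposition of Bob's systems. The Rains relative entropy is \cite{R01,AdMVW02}
\begin{equation*}
R(\rho)\coloneqq\min_{\sigma\geq0,\ \|\sigma^{T_B}\|_1\leq1}D(\rho\Vert\sigma),
\end{equation*}
where $D(\rho\Vert\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$. It is the value of a convex program and satisfies $E_D\leq R$.

\subsection{Moment systems}

\begin{definition}[Moment system]
Let $N=2^r$ with $r\geq1$. A moment system is a family of unit vectors $\ket{\varphi_{js}}\in\mathcal{H}_{A'}$, indexed by $j,s\in\{0,1\}^r$, with $\ket{\varphi_{js}}=\ket{\varphi_{sj}}$. Its solution space is
\begin{equation*}
V\coloneqq\operatorname{span}\bigl\{(\langle u|\varphi_{js}\rangle)_j: u\in\mathcal{H}_{A'},\ s\in\{0,1\}^r\bigr\}\subseteq\C^N.
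\end{equation*}
The system is \emph{realizable} if there is a finitely supported probability distribution $\mu$ on vectors $l\in\C^N$ with all $|l_j|=1$ such that
\begin{equation}
\langle\varphi_{js}|\varphi_{j's'}\rangle=\sum_l\mu(l)\,\overline{l_jl_s}\,l_{j'}l_{s'}.
\label{eq:realizable}
\end{equation}
For $\delta\in(0,1)$, the system, or the subspace $V$, is \emph{$\delta$-uneven} if
\begin{equation}
\|y\|_1\leq(1-\delta)\sqrt N\,\|y\|_2\qquad\text{for all }y\in V.
\label{eq:uneven}
\end{equation}
\end{definition}

By a \emph{formula} we mean a 3-CNF formula with three distinct variables in each clause and with a number of clauses that is a power of two. It is \emph{$\eta$-unsatisfiable} if every assignment violates at least a fraction $\eta$ of the clauses. The PCP theorem \cite{AS98,ALMSS98} states that, for some constant $\eta>0$, it is NP-hard to distinguish satisfiable from $\eta$-unsatisfiable formulas. (Our two conventions are met by padding and repeating clauses, which changes $\eta$ by a constant factor.) The next lemma, proven in Appendix~\ref{app:encoding}, transfers this gap to moment systems.

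\begin{lemma}[Encoding of formulas]
\label{lem:encoding}
A deterministic polynomial-time algorithm maps each formula to a moment system, with entries in $\mathbb{Z}[\mathrm{i},1/2]$, such that the following hold.
\begin{enumerate}
\item[(i)] If the formula is satisfiable, the system is realizable.
\item[(ii)] If the formula is $\eta$-unsatisfiable with $\eta>0$, the system is $\delta$-uneven, where $\delta>0$ depends only on $\eta$.
\item[(iii)] For every formula, there are contractions $L_j$ and $L'_j$ from $\mathcal{H}_{A'}$ to a common space such that $L_j'^{\dagger}L'_{j'}=L_{j'}^{\dagger}L_j$ for all $j,j'$, and $L'_j\ket{\varphi_{js}}$ is a unit vector independent of $j$.
\end{enumerate}
\end{lemma}

Unevenness of $V$ does not by itself force an exponential loss on $V^{\otimes n}$, because entangled vectors can be much flatter than product vectors. The next lemma shows that swap tests restore the exponential loss. For $\lambda\geq0$ on $(\C^N)^{\otimes n}$ and $q\geq1$, define
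\begin{equation*}
\|\lambda\|_{(q)}\coloneqq\Bigl(\E_{\boldsymbol{j}}\bigl(N^n\bra{\boldsymbol{j}}\lambda\ket{\boldsymbol{j}}\bigr)^q\Bigr)^{1/q},
\end{equation*}
where $\boldsymbol{j}=(j_1,\dots,j_n)$. This equals one for a state with uniform diagonal. Let $P$ be the projector onto the symmetric subspace of $\C^N\otimes\C^N$. The proof is in Appendix~\ref{app:swap}.

\begin{lemma}[Repeated swap tests]
\label{lem:swap}
Let $V\subseteq\C^N$ be $\delta$-uneven, and put $q\coloneqq1+\delta^2/32$ and $\gamma\coloneqq\delta^3/128$. For all $n$, all $\lambda\geq0$ on $(\C^N)^{\otimes n}$, and all $\omega\geq0$ supported on $V^{\otimes n}$,
\begin{equation}
\Tr[P^{\otimes n}(\lambda\otimes\omega)]\leq(1-\gamma)^n\,\|\lambda\|_{(q)}\Tr[\omega],
\label{eq:swap}
\end{equation}
where the $i$th copy of $P$ acts on the $i$th factors of $\lambda$ and $\omega$.
\end{lemma}

\section{Distillation from moment systems}
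\label{sec:states}

We now associate a bipartite state with a moment system and show that its distillable entanglement separates realizable systems from uneven ones.

Fix $M=2^m$ with $m\geq1$, and put $k\coloneqq2m+r-1$. A string $w\in\{0,1\}^k$ specifies a binary Toeplitz matrix $\tau_w$ of size $2m\times r$. For $h\neq0$ and uniform $w$, the vector $\tau_wh$ is uniform on $\{0,1\}^{2m}$. For $(u,v)\in\{0,1\}^{2m}$, let $W(u,v)\coloneqq X^uZ^v$ be the real Pauli operator on $\C^M$. On $\mathcal{H}_{B'}\coloneqq\C^N\otimes\C^M$, define
\begin{align*}
U_w&\coloneqq\Bigl(\sum_{h\in\{0,1\}^r}\kb hh\otimes W(\tau_wh)\Bigr)(H^{\otimes r}\otimes I),\\
\Pi^w_j&\coloneqq U_w(\kb jj\otimes I)U_w^\dagger,
\end{align*}
with $H$ the Hadamard gate. For each $w$, the $\Pi^w_j$ are real projectors of rank $M$ that sum to the identity. We write $N\Pi^w_j=I+\Delta^w_j$. Then $\|\Delta^w_j\|_\infty\leq N$ and
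\begin{equation}
\Delta^w_j=\sum_{h\neq h'}\pm\,\kb h{h'}\otimes W\bigl(\tau_w(h+h')\bigr),
\label{eq:Delta}
\end{equation}
with signs that will not matter.

Alice and Bob each hold a copy of the \emph{flag} $w$. In addition, Alice holds $A'$ and Bob holds $B'$. With environment systems $E_1\cong B'$ and $E_2\cong\C^N$, let
\begin{align}
\ket{\varphi_j}&\coloneqq N^{-1/2}\sum_s\ket{\varphi_{js}}_{A'}\ket s_{E_2},\nonumber\\
\ket{\psi^w}&\coloneqq\sum_j\ket{\varphi_j}_{A'E_2}\otimes(\Pi^w_j\otimes I)\ket{\Phi^{NM}}_{B'E_1},\nonumber\\
\ket\psi&\coloneqq2^{-k/2}\sum_w\ket{ww}\otimes\ket{\psi^w},\nonumber\\
\rho&\coloneqq\Tr_{E_1E_2}[\kb\psi\psi].
\label{eq:state}
\end{align}
Conditioned on $w$, the state of $A'B'$ is the separable state
\begin{equation}
\rho^w=\sum_j\Tr_{E_2}[\kb{\varphi_j}{\varphi_j}]\otimes\frac{\Pi^w_j}{NM}.
\label{eq:rhow}
\end{equation}

The flags become $k$ ebits once they are decoupled from the other systems. Bob can read $j$, but announcing it would tell the environment something about $w$. In the realizable case he does not have to, because Alice can reduce the noise to a known unitary, as in environment-assisted error correction \cite{GW03}.

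\begin{lemma}[Exact distillation]
\label{lem:complete}
If the moment system is realizable, one copy of $\rho$ can be converted exactly into $\Phi^{2^k}$ with communication from Alice to Bob only.
\end{lemma}

\begin{proof}
By \eqref{eq:realizable}, the map $\ket{\varphi_{js}}\mapsto\sum_l\sqrt{\mu(l)}\,l_jl_s\ket l$ extends to an isometry. Alice applies it, measures $l$ and announces the result. The global state becomes
\begin{equation*}
2^{-k/2}\sum_w\ket{ww}\otimes\Bigl(\sum_jl_j\Pi_j^w\otimes I\Bigr)\ket{\Phi^{NM}}\otimes\sum_s\frac{l_s\ket s}{\sqrt N}.
\end{equation*}
Each $\sum_jl_j\Pi^w_j$ is unitary. Bob applies its inverse, controlled on his flag, which leaves the flags in the state $\Phi^{2^k}$.
\end{proof}

Without the system $E_2$, a collective measurement would achieve the same asymptotically for any vectors $\ket{\varphi_j}$ (compare ref.~\cite{SVW05}). The symmetry between $j$ and $s$ rules this out. The following theorem is our main technical result.

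\begin{theorem}[Strong converse for separable operations]
\label{thm:converse}
Let the moment system be $\delta$-uneven and let $M\geq2^{40}\delta^{-12}N^6$. Put $g_0\coloneqq\delta^3/1024$. Then, for all $n,K\geq1$,
\begin{equation*}
F_{\sep}(\rho^{\otimes n},K)\leq\frac2K\,2^{n(k-g_0)}.
\end{equation*}
\end{theorem}

\begin{proof}
Throughout this proof, $w$ and $j$ denote $n$-tuples, and $\ket{\psi^w}$, $\rho^w$, $\ket{\varphi_j}$ and $\Pi^w_j$ denote the corresponding tensor products. We also use the product state
\begin{equation*}
\sigma\coloneqq\E_j\Tr_{E_2^n}[\kb{\varphi_j}{\varphi_j}]\otimes\frac{I}{(NM)^n}.
\end{equation*}

\emph{Step 1: one product operator and one flag value.}
Let $\ket e=\sum_{p,s}e_{ps}\ket p\ket s$ be a unit vector of $E_1^nE_2^n$, and define the map $G\coloneqq\sum_{p,s}\overline{e_{ps}}\kb ps$ from $E_2^n$ to $B'^n$. Thus $\|G\|_2=1$. For linear maps $a$ from $A'^n$ to $\C^K$ and $b$ from $B'^n$ to $\C^K$, consider
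\begin{align*}
x&\coloneqq\sum_{i=1}^K\bra{ii}\bra e(a\otimes b)\ket{\psi^w},\\
y&\coloneqq\Tr[(a^\dagger a\otimes b^\dagger b)(\rho^w+\sigma)].
\end{align*}
Put $\ket{Y_j}\coloneqq(a\otimes I)\ket{\varphi_j}$ and $\beta_j\coloneqq\|b\Pi^w_j\|_2^2/(NM)^n$. If all $Y_j$ vanish, then $x=0$. Otherwise we rescale $a$ so that $\E_j\|Y_j\|^2=1$, which multiplies $|x|^2$ and $y$ by the same factor. By \eqref{eq:rhow},
\begin{equation*}
y=\sum_j\beta_j\bigl(1+\|Y_j\|^2\bigr).
\end{equation*}
Contracting with $\bra e$ gives
\begin{equation*}
x=(NM)^{-n/2}\sum_j\sum_i\bra{ii}(I\otimes b\,\Pi^w_jG)\ket{Y_j}.
\end{equation*}
Apply $|\sum_i\bra{ii}(I\otimes c)\ket Z|\leq\|c\|_2\|Z\|$ with $c=b\Pi_j^w$ to obtain
\begin{equation*}
|x|\leq\sum_j\sqrt{\beta_j}\,\bigl\|(I\otimes\Pi^w_jG)\ket{Y_j}\bigr\|.
\end{equation*}
The Cauchy--Schwarz inequality now yields
\begin{equation}
|x|^2\leq\kappa(e,w)\,y,
\label{eq:branch}
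\end{equation}
where
\begin{align}
\kappa(e,w)&\coloneqq\sup_a\sum_j\Tr[G^\dagger\Pi^w_jG\,\omega_j],\label{eq:kappa}\\
\omega_j&\coloneqq\frac{\Tr_{\C^K}[\kb{Y_j}{Y_j}]}{1+\|Y_j\|^2},\nonumber
\end{align}
and the supremum is over all $a$ with $\E_j\|Y_j\|^2=1$. Note that $\omega_j\geq0$ and $\Tr[\omega_j]\leq1$.

\emph{Step 2: summing over the protocol.}
Let $a_t\otimes b_t$ be the Kraus operators of a separable channel with output $\C^K\otimes\C^K$. Write $a_t=\sum_w\bra w\otimes a_{t,w}$, and likewise for $b_t$. The block of the completeness relation at the flag value $\ket{ww}$ reads
\begin{equation}
\sum_ta_{t,w}^\dagger a_{t,w}\otimes b_{t,w}^\dagger b_{t,w}=I.
\label{eq:completeness}
\end{equation}
Choose a unit vector $\ket{e_t}$ of which $\bra{\Phi^K}(a_t\otimes b_t)\ket\psi^{\otimes n}$ is a multiple. It is essential that $e_t$ does not depend on $w$. Let $x_{t,w}$ and $y_{t,w}$ be the quantities of Step~1 for $(a_{t,w},b_{t,w},e_t,w)$, and put $\bar\kappa\coloneqq\sup_e\E_w\kappa(e,w)$. By \eqref{eq:branch} and Cauchy--Schwarz, the fidelity of the output with $\Phi^K$ is
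\begin{align}
\frac{1}{2^{kn}K}\sum_t\Bigl|\sum_wx_{t,w}\Bigr|^2
&\leq\frac1K\sum_t\bigl(\E_w\kappa(e_t,w)\bigr)\sum_wy_{t,w}\nonumber\\
&\leq\frac{2\cdot2^{kn}}K\,\bar\kappa.
\label{eq:Fkappa}
\end{align}
The last step uses $\sum_ty_{t,w}=2$, which follows from \eqref{eq:completeness}. It remains to prove that $\bar\kappa\leq2^{-ng_0}$.

Fix $e$. Expanding $N^n\Pi^w_j=\bigotimes_i(I+\Delta^{w_i}_{j_i})$ writes the sum in \eqref{eq:kappa} as $\sum_{S\subseteq\{1,\dots,n\}}\kappa_S$, where
\begin{equation*}
\kappa_S\coloneqq\E_j\Tr[G^\dagger\Delta^w_{j,S}G\,\omega_j],\qquad\Delta^w_{j,S}\coloneqq\bigotimes_{i\in S}\Delta^{w_i}_{j_i},
\end{equation*}
with identities on the factors outside $S$.

\emph{Step 3: the leading term.}
We claim that, for every admissible $a$ and with $\gamma=\delta^3/128$,
\begin{equation}
\kappa_\emptyset\leq(1-\gamma)^{n/2}.
\label{eq:leading}
\end{equation}
Since $G^\dagger G$ is a state, it suffices to bound $\E_j\bra f\omega_j\ket f$ for a unit vector $f$ of $E_2^n$. Introduce an auxiliary system $J\cong(\C^N)^{\otimes n}$ and the vectors
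\begin{align*}
\ket Y&\coloneqq N^{-n/2}\sum_j\ket j_J\ket{Y_j},\\
\ket z&\coloneqq N^{-n/2}\sum_j\ket j_J\ket{z_j},\qquad\ket{z_j}\coloneqq\frac{(I\otimes\bra f)\ket{Y_j}}{1+\|Y_j\|^2}.
\end{align*}
Then $\|Y\|=1$, $\|z_j\|\leq1$ and $\E_j\bra f\omega_j\ket f=\langle z\otimes f|Y\rangle$.

The vector $Y$ is obtained by applying $a$ to $n$ copies of the single-copy vector $N^{-1}\sum_{j_1,s_1}\ket{\varphi_{j_1s_1}}\ket{j_1}\ket{s_1}$. The last two factors of this vector are symmetric and supported on $V\otimes V$. Hence $Y$ is fixed by $P^{\otimes n}$ acting on $JE_2^n$, and by the projector onto $V^{\otimes n}$ acting on $E_2^n$. Let $f'$ be the projection of $f$ onto $V^{\otimes n}$, and let $\lambda\coloneqq\Tr_{\C^K}[\kb zz]$. Then
\begin{equation*}
|\langle z\otimes f|Y\rangle|^2\leq\Tr[P^{\otimes n}(\lambda\otimes\kb{f'}{f'})].
\end{equation*}
Since $N^n\bra j\lambda\ket j=\|z_j\|^2\leq1$, we have $\|\lambda\|_{(q)}\leq1$, and Lemma~\ref{lem:swap} gives \eqref{eq:leading}.

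\emph{Step 4: the remaining terms.}
We bound $\kappa_S$ in two ways, both independent of $a$. First, $\|\Delta^w_{j,S}\|_\infty\leq N^{|S|}$ implies
\begin{equation}
|\kappa_S|\leq N^{|S|}\kappa_\emptyset\leq N^{|S|}(1-\gamma)^{n/2}.
\label{eq:first}
\end{equation}
Second, \eqref{eq:Delta} and $\Tr[\omega_j]\leq1$ imply
\begin{equation}
|\kappa_S|\leq\nu_S(w)\coloneqq\sum_{h,h'}\|G^\dagger O^w_{h,h'}G\|_2.
\label{eq:second}
\end{equation}
The sum runs over the at most $N^{2|S|}$ tuples $(h_i,h'_i)_{i\in S}$ with $h_i\neq h_i'$ for all $i$, and
\begin{equation*}
O^w_{h,h'}\coloneqq\bigotimes_{i\in S}\kb{h_i}{h'_i}\otimes W\bigl(\tau_{w_i}(h_i+h'_i)\bigr).
\end{equation*}
For uniform $w$, these Pauli operators are independent and uniform. Averaging over them depolarizes a factor of dimension $M^{|S|}$ completely. The state $\chi\coloneqq GG^\dagger$ therefore satisfies $\E_wO\chi O^\dagger\leq M^{-|S|}I$, where $O=O^w_{h,h'}$. It follows that
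\begin{equation*}
\E_w\|G^\dagger OG\|_2^2=\E_w\Tr[\chi\,O\chi O^\dagger]\leq M^{-|S|},
\end{equation*}
and so $\E_w\nu_S(w)\leq(N^2M^{-1/2})^{|S|}$.

Take the geometric mean of \eqref{eq:first} and \eqref{eq:second}, then the supremum over $a$, and then the average over $w$. By concavity of the square root,
\begin{align*}
\E_w\kappa(e,w)&\leq(1-\gamma)^{n/4}\sum_SN^{|S|/2}\bigl(\E_w\nu_S(w)\bigr)^{1/2}\\
&\leq(1-\gamma)^{n/4}\bigl(1+N^{3/2}M^{-1/4}\bigr)^n.
\end{align*}
The assumption on $M$ says that $N^{3/2}M^{-1/4}\leq\gamma/8$. Thus $\bar\kappa\leq\exp(-\gamma n/8)\leq2^{-ng_0}$, and \eqref{eq:Fkappa} finishes the proof.
\end{proof}

The Rains relative entropy does not notice this loss. The next lemma is proven in Appendix~\ref{app:rains}.

\begin{lemma}[Value of the Rains bound]
\label{lem:rains}
If the moment system has property (iii) of Lemma~\ref{lem:encoding}, then $R(\rho^{\otimes n})=nk$ for all $n$. Moreover, a completely PPT-preserving channel converts one copy of $\rho$ exactly into $\Phi^{2^k}$, and measuring the flags gives $k$ bits of perfect secret key.
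\end{lemma}

\begin{remark}[Earlier converse bounds]
Any bound that also holds for PPT distillation is at least $k$ on these states. This includes the regularized Rains bound and, by ref.~\cite[Theorem~2]{L26}, the squashed entanglement. None of them can replace Theorem~\ref{thm:converse}.
\end{remark}

\section{Hardness of approximation}

We now combine the results of Section~\ref{sec:states} with the PCP theorem. Below, $d$ is the dimension of the joint system of Alice and Bob.

\subsection{States given by density matrices}

Here the input is the full density matrix, whose entries have rational real and imaginary parts. Polynomial time therefore allows time polynomial in $d$.

\begin{theorem}[Tightness of the Rains bound is NP-hard]
\label{thm:main}
Fix $g>0$. Given a bipartite state $\rho$ and an integer $k$ with $R(\rho^{\otimes n})=nk$ for all $n$, it is NP-hard, under deterministic polynomial-time many-one reductions, to distinguish the following cases.
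\begin{enumerate}
\item[(Y)] One copy of $\rho$ can be converted exactly into $\Phi^{2^k}$ with communication from Alice to Bob only.
\item[(N)] $\widetilde E_{\sep}(\rho)\leq k-g$.
\end{enumerate}
Consequently every distillation measure, and in particular $E_D$, is NP-hard to approximate within any additive constant.
\end{theorem}

\begin{proof}
Let $\eta$ be the constant of the PCP theorem, and fix a rational $\delta$ as in Lemma~\ref{lem:encoding}(ii). Given a formula, compute its moment system, and let $M$ be the least power of two with $M\geq2^{40}\delta^{-12}N^6$. Let $\rho_0$ be the state \eqref{eq:state}, with flag length $k_0$ and dimension $d_0$. Since $2^{k_0}=M^2N/2$, the dimension $d_0$ is polynomial in the size of the formula. The entries of $\rho_0$ lie in $\mathbb{Z}[\mathrm{i},1/2]$ and can be computed in polynomial time.

Output $\rho\coloneqq\rho_0^{\otimes\ell}$ and $k\coloneqq\ell k_0$, where $\ell\coloneqq\lceil g/g_0\rceil$ is a constant. Lemma~\ref{lem:rains} gives the value of $R$. For a satisfiable formula, Lemma~\ref{lem:complete} gives (Y). For an $\eta$-unsatisfiable formula, Theorem~\ref{thm:converse} applied to $\ell n$ copies, together with Lemma~\ref{lem:rates}, gives
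\begin{equation}
\widetilde E_{\sep}(\rho)\leq k-\ell g_0,
\label{eq:gap}
\end{equation}
and hence (N). A distillation measure is at least $k$ in case (Y) and at most $k-g$ in case (N), and $g$ was arbitrary.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time computable upper bound on $E_D$ exceeds it by arbitrarily large amounts on some states, whether or not the bound is a monotone. Likewise, every such lower bound falls arbitrarily far short on some states. A stronger assumption gives a quantitative version.

\begin{corollary}[Nearly logarithmic error]
\label{cor:log}
Let $E$ be a distillation measure and let $\epsilon\in(0,1)$. If a deterministic polynomial-time algorithm approximates $E$ within $(\log d)^{1-\epsilon}$ on all states, then every problem in $\mathrm{NP}$ can be solved in deterministic quasi-polynomial time.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, take instead
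\begin{equation}
\ell\coloneqq\bigl\lceil(3g_0^{-1}\log d_0)^{1/\epsilon}\bigr\rceil.
\label{eq:ell}
\end{equation}
Then $d=d_0^\ell$ is quasi-polynomial in the size of the formula. The gap in \eqref{eq:gap} is $\ell g_0\geq3\ell^{1-\epsilon}\log d_0\geq3(\log d)^{1-\epsilon}$, which is more than twice the permitted error.
\end{proof}

Since $0\leq E_D\leq\frac12\log d$, the exponent $1-\epsilon$ cannot be raised to one.

\subsection{States given by circuits}

A state of many qubits is usually specified by its preparation. We consider Clifford$+T$ circuits acting on $\ket{0\cdots0}$, with each output qubit given to Alice, given to Bob, or discarded.

\begin{theorem}[Circuit descriptions]
\label{thm:circuit}
Let $E$ be a distillation measure and let $\epsilon\in(0,1)$. For states specified by circuits, approximating $E$ within $(\log d)^{1-\epsilon}$ is NEXP-hard. In particular, no deterministic algorithm does so in time polynomial in the size of the circuit.
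\end{theorem}

The last assertion needs no complexity assumption, since $\mathrm{P}\neq\mathrm{NEXP}$. The proof is given in Appendix~\ref{app:circuit}.

\subsection{Two-way assisted quantum capacity}

Let $Q_2(\mathcal N)$ be the quantum capacity of a channel $\mathcal N$ assisted by free two-way classical communication.

\begin{corollary}[Channels]
For a channel given by its Choi matrix, $Q_2$ is NP-hard to approximate within any additive constant.
\end{corollary}

\begin{proof}
The state $\rho$ constructed for Theorem~\ref{thm:main} is maximally mixed on Bob's system, which consists of qubits. It is therefore the Choi state of a channel $\mathcal M$ from Bob to Alice. Define
\begin{equation*}
\mathcal N(\cdot)\coloneqq\E_u\,\kb uu\otimes\mathcal M\bigl(W(u)(\cdot)W(u)^\dagger\bigr),
\end{equation*}
where $W(u)$ ranges over the Pauli operators on the input. Its Choi matrix is computable in polynomial time.

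Teleportation through $\rho$, with the outcome $u$ handed to Alice, implements $\mathcal N$ exactly. Every adaptive protocol with $n$ uses of $\mathcal N$ is thus an LOCC protocol on $\rho^{\otimes n}$, and $Q_2(\mathcal N)\leq E_D(\rho)$, as in ref.~\cite{BDSW96}. Conversely, Bob can send half of a maximally entangled state through $\mathcal N$, learn $u$ from Alice, and undo the Pauli operator on the half he kept. This produces $\rho$. Distillation followed by teleportation gives $Q_2(\mathcal N)\geq E_D(\rho)$.
\end{proof}

To summarize, unless $\mathrm{P}=\mathrm{NP}$, the search for ever smaller efficiently computable entanglement monotones cannot end within a constant of the distillable entanglement. Our hard instances have a distillable entanglement much larger than the gap, so the results do not exclude approximation within a constant factor, and they do not address whether a given state is distillable at all. Nor do they decide whether $E_D$ is Turing computable, a question raised in refs.~\cite{EW22,L26}.

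\appendices

\section{Proof of Lemma~\ref{lem:encoding}}
\label{app:encoding}

The algorithm must produce the moments of a distribution on solutions without knowing any solution. We achieve this by secret sharing, as in zero-knowledge proofs \cite{DFKNS92,IKOS07}. The explicit vectors follow the construction of Grigoriev and Schoenebeck for parity constraints \cite{Gr01,S08}. Encoding a constraint problem as the search for a flat vector in a subspace is also a known idea; see, e.g., ref.~\cite{GRSW16}. We make no attempt to optimize constants. Bits are added modulo two, and the sum of two sets is their symmetric difference.

\subsection{Views and coordinates}

Replace each variable $x$ by seven \emph{shares} $x^1,\dots,x^7$, whose sum is its value. Consider a clause on the variables $x_1,x_2,x_3$. Put $b_p^i\coloneqq x_p^i$, except that $b_p^1\coloneqq x_p^1+1$ when $x_p$ occurs without negation. Then $\sum_ib_p^i=1$ exactly when the $p$th literal is false.

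Attach to the clause its own complete graph on the $343$ triples $v=(i_1,i_2,i_3)$, which we call \emph{views}. Give $v$ the \emph{charge} $\pi_v\coloneqq b_1^{i_1}b_2^{i_2}b_3^{i_3}$. The clause is satisfied if and only if the charges of its clique sum to zero.

Each edge carries one further bit. The view $v$ \emph{sees} the three shares $x_p^{i_p}$ and the bits on its $342$ edges. It is \emph{valid} if these edge bits sum to $\pi_v$. A \emph{label} of $v$ is one of the $2^{344}$ valid assignments to the bits it sees.

For a label $a$ of $v$, let $z_{v,a}$ be the function of the bits that equals one if $v$ sees $a$ and zero otherwise. For every pair $(v,a)$, list the two complex-valued functions
\begin{equation}
1-2z_{v,a},\qquad1-(1+\mathrm{i})z_{v,a}.
\label{eq:coords}
\end{equation}
Add copies of the constant function $1$ until each clause has $2^{355}$ functions. The resulting list $(l_j)_j$ has a length $N$ that is a power of two. At least half of its members are constant, each has modulus one everywhere, and each depends only on the bits seen by one view.

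\subsection{The vectors}

For a set $U$ of views, let $\partial U$ be the set of edges with exactly one end in $U$, and let $\pi(U)\coloneqq\sum_{v\in U}\pi_v$. Sets of the form $\partial U$ are called \emph{cuts}. Call $U$ \emph{small} if it contains less than half of every clique. Each cut is $\partial U$ for a unique small $U$, and every view of that $U$ lies on at least $172$ edges of the cut.

For a set $T$ of edges, let $\chi_T$ be $(-1)$ raised to the sum of the bits on $T$. Let $\hat T$ be a set of least size in the class of $T$ modulo cuts, with ties broken by a fixed rule in each clique, so that $\hat T$ depends only on the class. Let $U(T)$ be the small set with $T+\hat T=\partial U(T)$. If all edges of $T$ touch a set of three views, then $172|U(T)|\leq2|T|\leq2052$, and so $|U(T)|\leq11$.

A function $f$ of the bits seen by at most three views has a unique expansion $f=\sum_Tf_T\chi_T$, where the $f_T$ are functions of the shares seen by those views. Define
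\begin{equation*}
[f]\coloneqq\sum_Tf_T\,(-1)^{\pi(U(T))}\chi_{\hat T}.
\end{equation*}
We regard $[f]$ as a vector in the space $\mathcal K$ of functions of all bits, with the inner product of the uniform distribution. It is linear in $f$.

For a set $\mathcal U$ of at most six views, let $\E_{\mathcal U}$ be the expectation under the uniform distribution conditioned on all views in $\mathcal U$ being valid. We claim that
\begin{equation}
\langle[f],[f']\rangle=\E_{\mathcal U}\bigl[\bar ff'\bigr]
\label{eq:gram}
\end{equation}
whenever $\mathcal U$ contains the views of both $f$ and $f'$.

It suffices to take $f=f_T\chi_T$ and $f'=f'_{T'}\chi_{T'}$. If $T+T'$ is not a cut, then $\hat T\neq\hat T'$ and the left side vanishes. Otherwise $T+T'=\partial U$ for the small set $U=U(T)+U(T')$, and the left side equals
\begin{equation}
\E\bigl[\overline{f_T}\,f'_{T'}\,(-1)^{\pi(U)}\bigr],
\label{eq:value}
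\end{equation}
with independent uniform shares. Here $U\subseteq\mathcal U$. Indeed, every edge of $T+T'$ touches $\mathcal U$, whereas a view in $U\setminus\mathcal U$ would lie on at least $172$ edges of $\partial U$, at most six of which touch $\mathcal U$. On the right side, the conditional distribution has density
\begin{equation*}
\prod_{v\in\mathcal U}\bigl(1+(-1)^{\pi_v}\chi_{\partial\{v\}}\bigr)=\sum_{U'\subseteq\mathcal U}(-1)^{\pi(U')}\chi_{\partial U'}.
\end{equation*}
Averaging over the edge bits leaves only a term with $\partial U'=T+T'$, if there is one. This gives zero or \eqref{eq:value} in the two cases, and proves \eqref{eq:gram}.

Set $\ket{\varphi_{js}}\coloneqq[l_jl_s]$. These vectors are symmetric in $j$ and $s$, and they have norm one by \eqref{eq:gram}. Each is a function of the boundedly many bits that belong to the clauses of $j$ and $s$. Up to the names of these bits, only finitely many functions occur, over all formulas, and their Fourier coefficients lie in $\mathbb{Z}[\mathrm{i},1/2]$.

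We write the vectors in the Fourier basis. Each character that occurs is a set of boundedly many bits, which we name by the sorted list of these bits, padded to a fixed length. Let $\mathcal H_{A'}$ be a register of qubits holding such a name. Its dimension is polynomial in the size of the formula, and the moment system is computable in polynomial time.

\subsection{Property (i)}

Fix a satisfying assignment. Choose the shares uniformly subject to having the right sums. Then choose the edge bits uniformly subject to all views being valid. This is possible because every clique is connected and has total charge zero. Given the shares, the edge bits are uniform on a coset of the cycle space, whose annihilator is the set of cuts. Hence the conditional mean of $\chi_{T+T'}$ is $(-1)^{\pi(U)}$ if $T+T'=\partial U$, and zero if $T+T'$ is not a cut.

The integrand in \eqref{eq:value} involves only shares seen by $\mathcal U$. These include at most six of the seven shares of any variable, so they are independent and uniform in the present distribution too. The mean of $\bar ff'$ is therefore $\langle[f],[f']\rangle$, and the law of the vector $(l_j)_j$ satisfies \eqref{eq:realizable}.

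\subsection{Property (ii)}

Consider a relation $\sum_jc_jl_j=0$ that involves only constant functions and functions of at most two views, and that holds whenever those views are valid. By \eqref{eq:gram}, $\sum_jc_j\ket{\varphi_{js}}=0$ for all $s$. Hence every $y\in V$ obeys the same relation.

It follows that the entries of $y$ at the constant functions have a common value $y_*$. The two entries corresponding to \eqref{eq:coords} have the form $y_*-2\zeta_{v,a}$ and $y_*-(1+\mathrm{i})\zeta_{v,a}$ for some $\zeta_{v,a}\in\C$. Moreover,
\begin{equation}
\sum_a\zeta_{v,a}=y_*,\qquad\sum_{a:\,a(b)=1}\zeta_{v,a}=\sum_{a':\,a'(b)=1}\zeta_{v',a'},
\label{eq:linear}
\end{equation}
where the second equation holds for every bit $b$ seen by both $v$ and $v'$.

Suppose that \eqref{eq:uneven} fails, and normalize $y$ so that $\E_j|y_j|^2=1$ and $\E_j|y_j|>1-\delta$. Then $\E_j(|y_j|-1)^2<2\delta$. As at least half of the entries equal $y_*$, we have $\bigl||y_*|-1\bigr|<2\sqrt\delta$. Call a clause \emph{good} if all of its entries satisfy $\bigl||y_j|-1\bigr|\leq\delta^{1/4}$. By Markov's inequality, the fraction of clauses that are not good is at most $2^{356}\sqrt\delta$.

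The circles $|1-2z|=1$ and $|1-(1+\mathrm{i})z|=1$ meet exactly at $z=0$ and $z=1$. By compactness, if $\delta$ is below an absolute constant, every $\zeta_{v,a}/y_*$ in a good clause is within $2^{-346}$ of $0$ or $1$. Divide \eqref{eq:linear} by $y_*$ and round these numbers. Each equation contains at most $2^{345}$ of them, so the total rounding error is at most $1/2$. The rounded integers therefore satisfy exactly all equations that involve only good clauses.

Thus every view of a good clause receives exactly one label, and any two of these labels agree on their common bits. Extend them to an assignment of all bits. In a good clause all views are valid. Summing their conditions counts each edge twice, so the total charge is zero and the clause is satisfied. If $\delta$ is also so small that $2^{356}\sqrt\delta<\eta$, the formula is not $\eta$-unsatisfiable. This proves (ii).

\subsection{Property (iii)}

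Define maps into $\mathcal K$ by
\begin{equation*}
L_j\ket{\varphi_{st}}\coloneqq[l_jl_sl_t],\qquad L'_j\ket{\varphi_{st}}\coloneqq[\bar l_jl_sl_t].
\end{equation*}
By \eqref{eq:gram} and $|l_j|=1$, both preserve inner products. They are therefore well-defined isometries on the span of the $\ket{\varphi_{st}}$, and we extend them by zero on its orthogonal complement. Again by \eqref{eq:gram}, both $L_j'^\dagger L'_{j'}$ and $L_{j'}^\dagger L_j$ have the matrix element
\begin{equation*}
\E_{\mathcal U}\bigl[l_j\bar l_{j'}\,\overline{l_sl_t}\,l_{s'}l_{t'}\bigr]
\end{equation*}
between $\ket{\varphi_{st}}$ and $\ket{\varphi_{s't'}}$, where $\mathcal U$ consists of the at most six views involved. Hence they are equal. Finally, $L'_j\ket{\varphi_{js}}=[l_s]$ is a unit vector independent of $j$. \qed

\section{Proof of Lemma~\ref{lem:swap}}
\label{app:swap}

We use induction on $n$, with two cases according to the largest eigenvalue of a one-site marginal. An induction organized by this eigenvalue was used for the product test by Soleimanifar and Wright \cite{SW22}. The norm $\|\cdot\|_{(q)}$, with $q$ slightly above one, is what allows the unevenness of $V$ to enter with no dependence on $N$.

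Put $\zeta\coloneqq\delta^2/4$ and $\theta\coloneqq\zeta/8$, so that $q=1+\theta$ and $\gamma=\theta\delta/4$. Let $\xi$ be a standard complex Gaussian vector in $\C^N$, normalized by $\E_\xi\kb\xi\xi=I$. With $\mathbb F$ the swap operator, Wick's formula gives
\begin{equation}
P=\tfrac12(I+\mathbb F)=\tfrac12\,\E_\xi\,\kb\xi\xi\otimes\kb\xi\xi.
\label{eq:wick}
\end{equation}

For $n=0$, both $\lambda$ and $\omega$ are scalars and \eqref{eq:swap} is an equality. Let $n\geq1$ and assume \eqref{eq:swap} for $n-1$. Write $C\coloneqq(1-\gamma)^{n-1}$ and
\begin{equation*}
h(\lambda',\omega')\coloneqq\Tr[P^{\otimes(n-1)}(\lambda'\otimes\omega')].
\end{equation*}
We may assume $\Tr[\omega]=1$. Let $\omega_1$ be the marginal of $\omega$ on the first site, and let $\Theta$ denote the left side of \eqref{eq:swap}. Jensen's inequality gives
\begin{equation}
\|\Tr_1[\lambda]\|_{(q)}\leq\|\lambda\|_{(q)}.
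\label{eq:marginal}
\end{equation}

\emph{Case 1: $\|\omega_1\|_\infty\leq1-\zeta$.}
Let $\lambda_\xi\coloneqq\bra\xi\lambda\ket\xi$ and $\omega_\xi\coloneqq\bra\xi\omega\ket\xi$, contracted on the first site. The operator $\omega_\xi$ is supported on $V^{\otimes(n-1)}$. Its trace $p(\xi)\coloneqq\bra\xi\omega_1\ket\xi$ has mean one. By \eqref{eq:wick}, the induction hypothesis and Jensen's inequality,
\begin{align}
\Theta&=\tfrac12\E_\xi h(\lambda_\xi,\omega_\xi)\leq\tfrac C2\,\E_\xi\bigl[p(\xi)\|\lambda_\xi\|_{(q)}\bigr]\nonumber\\
&\leq\tfrac C2\Bigl(\E_\xi\bigl[p(\xi)\|\lambda_\xi\|_{(q)}^q\bigr]\Bigr)^{1/q}.
\label{eq:case1}
\end{align}
For a unit vector $u$, the variable $|\langle u|\xi\rangle|^2$ is exponential with mean one. Expanding $p(\xi)$ in an orthonormal basis that contains $u$, and noting that the off-diagonal terms average to zero, we find
\begin{equation*}
\E_\xi\bigl[p(\xi)|\langle u|\xi\rangle|^{2q}\bigr]=\Gamma(q+1)\bigl(1+q\bra u\omega_1\ket u\bigr).
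\end{equation*}
Convexity of the Gamma function on $[2,3]$ gives $\Gamma(q+1)\leq q$, so this is at most $c\coloneqq q^2(2-\zeta)$. By the spectral decomposition and convexity of $x\mapsto x^q$, every $\tau\geq0$ on $\C^N$ satisfies
\begin{equation*}
\E_\xi\bigl[p(\xi)\bra\xi\tau\ket\xi^q\bigr]\leq c\,(\Tr[\tau])^q.
\end{equation*}
Apply this to $\tau=N^{n-1}\bra{j_2\dots j_n}\lambda\ket{j_2\dots j_n}$ and average over $j_2,\dots,j_n$. The last expectation in \eqref{eq:case1} is then at most $c\,\|\Tr_1[\lambda]\|_{(q)}^q$. Since $c\geq1$, \eqref{eq:marginal} gives $\Theta\leq\frac c2C\|\lambda\|_{(q)}$. Finally,
\begin{equation*}
\tfrac c2=(1+\theta)^2(1-\zeta/2)\leq\exp(-\zeta/4)\leq1-\zeta/8\leq1-\gamma.
\end{equation*}

\emph{Case 2: $\|\omega_1\|_\infty>1-\zeta$.}
Write $\Theta=\frac12(\Theta_I+\Theta_{\mathbb F})$, according to $P=\frac12(I+\mathbb F)$ on the first site. By the induction hypothesis and \eqref{eq:marginal},
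\begin{equation}
\Theta_I=h(\Tr_1[\lambda],\Tr_1[\omega])\leq C\|\lambda\|_{(q)}.
\label{eq:ThetaI}
\end{equation}
For $\Theta_{\mathbb F}$, apply \eqref{eq:wick} on the other sites. Let $\Xi\coloneqq\xi_2\otimes\dots\otimes\xi_n$ with independent Gaussian factors, and let $\lambda^\Xi\coloneqq\bra\Xi\lambda\ket\Xi$ and $\omega^\Xi\coloneqq\bra\Xi\omega\ket\Xi$. These are positive semi-definite matrices on the first site. Such matrices obey $|\lambda^\Xi_{jj'}|^2\leq\lambda^\Xi_{jj}\lambda^\Xi_{j'j'}$, and therefore
\begin{align*}
\Theta_{\mathbb F}&=2^{-(n-1)}\E_\Xi\Tr[\lambda^\Xi\omega^\Xi]\\
&\leq2^{-(n-1)}\E_\Xi\Bigl(\sum_j\sqrt{\lambda^\Xi_{jj}\,\omega^\Xi_{jj}}\Bigr)^2.
\end{align*}
Let $\lambda^{(j)}\coloneqq\bra j\lambda\ket j$ and $\omega^{(j)}\coloneqq\bra j\omega\ket j$, contracted on the first site. Put $u_j\coloneqq N\|\lambda^{(j)}\|_{(q)}$ and $v_j\coloneqq N\bra j\omega_1\ket j$, so that $\E_ju_j^q=\|\lambda\|_{(q)}^q$ and $\E_jv_j=1$. Minkowski's inequality and the induction hypothesis give
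\begin{equation*}
\sqrt{\Theta_{\mathbb F}}\leq\sum_j\sqrt{h(\lambda^{(j)},\omega^{(j)})}\leq\sqrt C\;\E_j\sqrt{u_jv_j}.
\end{equation*}
Set $t\coloneqq1-1/q$ and factor
\begin{equation*}
\sqrt{u_jv_j}=(u_j^q)^{1/(2q)}\,v_j^{1/(2q)}\,(\sqrt{v_j})^{t}.
\end{equation*}
The three exponents sum to one, so H\"older's inequality yields
\begin{equation}
\Theta_{\mathbb F}\leq C\|\lambda\|_{(q)}\bigl(\E_j\sqrt{v_j}\bigr)^{2t}.
\label{eq:ThetaF}
\end{equation}

Let $y$ be a unit eigenvector of $\omega_1$ for its largest eigenvalue. Then $y\in V$, and $\omega_1\leq\kb yy+\zeta\omega'$ for some state $\omega'$. By \eqref{eq:uneven} and Cauchy--Schwarz,
\begin{equation*}
\E_j\sqrt{v_j}\leq\frac{\|y\|_1}{\sqrt N}+\sqrt\zeta\leq1-\frac\delta2.
\end{equation*}
Since $2t\geq\theta$ and $\theta\leq1$, the last factor in \eqref{eq:ThetaF} is at most $(1-\delta/2)^\theta\leq1-\theta\delta/2$. Together with \eqref{eq:ThetaI}, this gives
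\begin{equation*}
\Theta\leq(1-\theta\delta/4)\,C\|\lambda\|_{(q)}=(1-\gamma)^n\|\lambda\|_{(q)},
\end{equation*}
which completes the induction. \qed

\section{Proof of Lemma~\ref{lem:rains}}
\label{app:rains}

Dephasing Alice's flag turns $\rho$ into $\sigma_0\coloneqq\E_w\kb{ww}{ww}\otimes\rho^w$, which is separable by \eqref{eq:rhow}. The pinching inequality gives $\rho\leq2^k\sigma_0$, and hence $R(\rho^{\otimes n})\leq nk$.

For the opposite inequality, define the contractions
\begin{equation*}
C_w\coloneqq\sum_jL_j\otimes\Pi^w_j,\qquad C'_w\coloneqq\sum_jL'_j\otimes\Pi^w_j,
\end{equation*}
and put $Z\coloneqq2^{-k/2}\sum_w\bra{ww}\otimes C'_w$ and $Q\coloneqq Z^\dagger Z$. Since $ZZ^\dagger=\E_wC'_wC_w'^\dagger\leq I$, we have $0\leq Q\leq I$.

By property (iii), $(L'_j\otimes I)\ket{\varphi_j}$ is a unit vector $\ket\phi$ independent of $j$. Thus
\begin{equation}
C'_w\ket{\psi^w}=\ket\phi\otimes\ket{\Phi^{NM}}\qquad\text{for all }w.
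\label{eq:untwist}
\end{equation}
It follows that $Z\ket\psi$ is a unit vector, and so $\Tr[Q\rho]=1$. The projectors $\Pi^w_j$ are real and symmetric, so property (iii) also gives
\begin{equation*}
(C_w'^\dagger C'_{w'})^{T_B}=\sum_{j,j'}L_{j'}^\dagger L_j\otimes\Pi^{w'}_{j'}\Pi^w_j=C_{w'}^\dagger C_w.
\end{equation*}
Therefore
\begin{equation*}
Q^{T_B}=2^{-k}\sum_{w,w'}\kb{ww'}{w'w}\otimes C_{w'}^\dagger C_w.
\end{equation*}
The sum has a single contraction in each block row and each block column, so $\|Q^{T_B}\|_\infty\leq2^{-k}$.

Every $\sigma$ in the definition of $R(\rho^{\otimes n})$ now satisfies $\Tr[Q^{\otimes n}\sigma]\leq2^{-nk}$, while $\Tr[Q^{\otimes n}\rho^{\otimes n}]=1$. Data processing under the measurement $\{Q^{\otimes n},I-Q^{\otimes n}\}$ gives $D(\rho^{\otimes n}\Vert\sigma)\geq nk$.

By ref.~\cite[Theorem~3.1]{R01}, the best fidelity with $\Phi^K$ under completely PPT-preserving channels is the maximum of $\Tr[Q\rho]$ over $0\leq Q\leq I$ with $\|Q^{T_B}\|_\infty\leq1/K$. Here it equals one for $K=2^k$.

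Lastly, the contraction $C'_w$ acts only on $A'B'$ and preserves the norm of $\ket{\psi^w}$, so it preserves the marginal on $E_1E_2$. By \eqref{eq:untwist}, that marginal does not depend on $w$. The measured flags are therefore uniform, identical and independent of the environment. \qed

\section{Proof of Theorem~\ref{thm:circuit}}
\label{app:circuit}

We use the PCP theorem for $\mathrm{NEXP}$ \cite{BFL91,ALMSS98,BGHSV05} in the following form. For some constant $\eta>0$, it is NEXP-hard to distinguish satisfiable from $\eta$-unsatisfiable formulas, when the formula is presented by a Boolean circuit that outputs the $c$th clause on input $c$.

Let $\rho_0$ be the state associated with such a formula in the proof of Theorem~\ref{thm:main}. Now $r$, $m$, $k_0$ and $\log d_0$ are polynomial in the size of the Boolean circuit. We show that an exact preparation circuit for the purification $\ket\psi$ in \eqref{eq:state} can be written down in polynomial time.

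First prepare the flags, the state $\ket{\Phi^{NM}}_{B'E_1}$, and a uniform superposition over $s$ in $E_2$. Apply $U_w^\dagger$ to $B'$, controlled on the flag, so that the first factor of $B'$ holds $j$. Then prepare $\ket{\varphi_{js}}$ in $A'$, controlled on $j$ and $s$, and apply the controlled $U_w$. The result is $\ket\psi$. The controlled $U_w$ consists of Hadamard gates, controlled Pauli gates and reversible binary arithmetic, all of which have exact Clifford$+T$ circuits.

It remains to prepare $\ket{\varphi_{js}}$. By Appendix~\ref{app:encoding}, this vector has the form $\sum_{i}c_i\ket{\alpha_i}$, with a bounded number of distinct names $\alpha_i$. The coefficient vector $(c_i)_i$ belongs to a fixed finite set of unit vectors over $\mathbb Z[\mathrm{i},1/2]$. The names and the coefficient vector are determined by $j$, $s$ and their two clauses, and they can be computed reversibly in polynomial time.

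Every unit vector over $\mathbb Z[\mathrm{i},1/\sqrt2]$ is a column of a unitary over that ring, and every such unitary on qubits has an exact Clifford$+T$ circuit with a clean ancilla \cite{GS13}. A fixed circuit therefore prepares $\sum_ic_i\ket i$, controlled on the choice of coefficient vector. We then copy $\alpha_i$ into $A'$, erase $i$ by locating the content of $A'$ in the list of names, and uncompute the names and the choice of coefficient vector.

Finally, take $\ell$ copies of this circuit, with $\ell$ as in \eqref{eq:ell}. This number is now polynomial in the input size. By Lemma~\ref{lem:complete} and \eqref{eq:gap}, the value of $E$ is at least $\ell k_0$ for a satisfiable formula and at most $\ell k_0-3(\log d)^{1-\epsilon}$ for an $\eta$-unsatisfiable one. An approximation within $(\log d)^{1-\epsilon}$ distinguishes the two cases. \qed

\end{document}
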